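# Generalised Pinsker Inequalities from Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalised Pinsker inequality of Reid and Williamson, the best possible lower bound on an $f$-divergence in terms of the 0-1 Bayes risks at $n$ priors. We read the slope changes and corners in their formula as the masses and means of a partition of the sample space into $n+1$ cells. The bound is then Jensen's inequality on each cell, and it is attained when each cell is a point. The argument covers every convex $f$ and every pair of distributions. It does not use the integral representation theorem for $f$-divergences, a characterisation of risk curves, or extreme points.

## 1. Introduction

A binary experiment is a pair of distributions $(P,Q)$ on a common space. Suppose we know how well $P$ can be told from $Q$ under each of finitely many priors. Reid and Williamson (2009a, Section 7.2) determined exactly how small a given $f$-divergence between $P$ and $Q$ can then be. The purpose of this paper is to prove their theorem by elementary means.

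### 1.1 Motivation

Much of Reid and Williamson's paper organises known relationships between risks and divergences. We take the generalised Pinsker inequality as its main theorem: it has the longest proof there, and it is the main result of the companion paper (Reid and Williamson, 2009b). It includes the optimal form of Pinsker's inequality sought by Vajda (1970).

For a single prior there is a classical short argument. One merges the sample space into the two decision regions of a Bayes classifier, which preserves the risk and cannot increase the divergence. For several priors, the proofs known to us work instead in a space of concave functions. We show that merging gives the whole theorem, including its explicit formula.

### 1.2 Novelty and Significance

The theorem is Reid and Williamson's and our tools are classical. Our contribution is the route between them, which rests on two observations.

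1. The constraints in the theorem say precisely that certain masses are non-negative and certain means lie in their own cells (Lemma 1). One direction of this equivalence gives the bound, and the other gives tightness.
2. The twice-integrated weight function in the theorem is $t\mapsto tf((1-t)/t)$. The theorem's objective therefore telescopes to the $f$-divergence of an experiment on $n+1$ points.

We prove the bound in both of its original forms. For tightness we need only $n+1$ disjoint non-empty measurable sets. The original assumes a connected component, which it uses to place a copy of $[0,1]$ in the sample space.

### 1.3 Background

The proof of Reid and Williamson (2009a, Appendix A.5) first represents an $f$-divergence as a weighted integral of statistical informations (Österreicher and Vajda, 1993; Liese and Vajda, 2006). It then majorises the concave risk curve by supporting lines. For tightness it shows that every admissible concave function is a risk curve. That step passes by duality to the Neyman–Pearson function and applies a realisation lemma of Torgersen (1991).

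The closest later work is that of Guntuboyina, Saha and Schiebinger (2014). They solve a more general problem, with $n$ inequality constraints on other $f$-divergences, by reducing it to $n+2$ points. Their proof uses the integral representation, the realisation result, compactness in a function space, Choquet's theorem and an analysis of extreme points. Their Section 5.1 specialises to the primitive constraints considered here. The sufficiency of $n+1$ points in that case is theirs, and they also apply convex optimisation to problems of this kind.

Each of our steps has a precedent. Merging into two cells goes back at least to Csiszár (1967). It underlies the work of Fedotov, Harremoës and Topsøe (2003) and, recently, Wienecke, Koßmann and Schwonnek (2026). For $n=1$ our proof is that argument, and we claim no improvement on it. Applying Jensen's inequality cell by cell is standard in stochastic programming, where it is known that tangents to $x\mapsto\mathbb E(x-\mathsf X)_+$ meet at conditional means (Rossi et al., 2013, Lemmas 10 and 11). Doroshenko et al. (2022, Lemma 3.2) read a finite experiment off the slope changes of a piecewise linear curve.

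### 1.4 Outline

Section 2 writes divergence and risk in terms of one density. Section 3 states and proves the theorem and gives its special cases, which are evaluated in Appendix A. Appendix B matches our statement with the original, which contains some misprints.

### 1.5 Notational Conventions

We write $x\wedge y:=\min(x,y)$, $(x)_+:=\max(x,0)$ and $[h]_u^v:=h(v)-h(u)$, and we set $0\cdot\infty:=0$. The sample space $\mathcal X$ is an arbitrary measurable space. Throughout, $f:(0,\infty)\to\mathbb R$ is convex with $f(1)=0$. The first derivative of a convex function means its right derivative.

## 2. Convex Functions, Divergence and Risk

This section contains the definitions and the few facts from calculus that we need.

### 2.1 The Perspective Transform and the Weight Function

The *perspective* of $f$ is $I_f(x,y):=yf(x/y)$ for $x,y>0$. It is extended to $[0,\infty)^2$ by $I_f(0,y):=yf(0+)$ and $I_f(x,0):=x\lim_{s\to\infty}f(s)/s$. It is the supremum of the linear functions $ux+vy$ over all affine minorants $s\mapsto us+v$ of $f$. Hence it is positively homogeneous, convex and lower semicontinuous. Put

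$$g(t):=I_f(1-t,t),\qquad t\in[0,1].$$

Then $g$ is convex, bounded below and finite on $(0,1)$, and $g(\tfrac12)=0$. Its values at $0$ and $1$ are its limits there and may be $+\infty$. Differentiating $g(\pi)=\pi f\big(\frac{1-\pi}{\pi}\big)$ twice gives

$$g''(\pi)=\frac1{\pi^3}f''\Big(\frac{1-\pi}{\pi}\Big)=:\gamma_f(\pi),$$

which Reid and Williamson call the *weight* of $f$. Their first and second antiderivatives of $\gamma_f$ can thus be taken to be $\Gamma_f=g'$ and $\bar\Gamma_f=g$. For non-smooth $f$ the same calculation holds in the sense of distributions. In that case $\gamma_f(\pi)\,d\pi$ is the Stieltjes measure $dg'$ on $(0,1)$, and $\int_u^v$ is taken over $(u,v]\cap(0,1)$.

For an affine function $\phi$ and $0<u\le v<1$, integration by parts gives

$$\int_u^v\phi(\pi)\gamma_f(\pi)\,d\pi=\big[\phi g'-\phi'g\big]_u^v. \tag{1}$$

The right side does not change if an affine function is added to $g$, so the choice of antiderivatives is immaterial.

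If $\phi(0)=0$, then (1) extends to $u=0$ with $\phi g'$ read as zero there. Indeed, the bracketed function at $u$ is then $-\phi'\cdot(g(u)-ug'(u))$. For $u\le\frac12$ convexity gives

$$g(u)-ug'(\tfrac12)\le g(u)-ug'(u)\le g(0),$$

so the middle term tends to $g(0)$, finite or not. In the same way (1) extends to $v=1$ if $\phi(1)=0$.

### 2.2 Binary Experiments

Given distributions $P$ and $Q$ on $\mathcal X$, let $M:=P+Q$ and $q:=dQ/dM\in[0,1]$, so that $dP/dM=1-q$. The *$f$-divergence* is

$$\mathbb I_f(P,Q):=\int I_f(1-q,q)\,dM=\int g(q)\,dM. \tag{2}$$

Suppose $P$ has prior probability $\pi$. The classifier that predicts $P$ on a measurable set $B$ has 0-1 risk

$$R_B(\pi):=\pi P(\mathcal X\setminus B)+(1-\pi)Q(B)=\pi-\int_B(\pi-q)\,dM. \tag{3}$$

This is affine in $\pi$, with $R_\emptyset(\pi)=\pi$ and $R_{\mathcal X}(\pi)=1-\pi$. It is smallest when $B=\{q<\pi\}$, so the *Bayes risk* is

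$$\underline{\mathbb L}(\pi,P,Q):=\min_BR_B(\pi)=\pi-\int(\pi-q)_+\,dM. \tag{4}$$

In particular $0\le\underline{\mathbb L}(\pi,P,Q)\le\pi\wedge(1-\pi)$.

## 3. Bounding Divergences in Terms of Risks

Fix an experiment $(P,Q)$, an integer $n\ge1$, and priors $0=\pi_0<\pi_1<\dots<\pi_n<\pi_{n+1}=1$. Let $\psi_i:=\underline{\mathbb L}(\pi_i,P,Q)$, so that $\psi_0=\psi_{n+1}=0$. The bound is a minimum over the box

$$A_n:=\{\mathbf a\in\mathbb R^n: s_i\le a_i\le s_{i-1},\ i=1,\dots,n\},\qquad s_i:=\frac{\psi_{i+1}-\psi_i}{\pi_{i+1}-\pi_i}.$$

We first explain what membership of this box means.

### 3.1 Slopes, Masses and Means

For $\mathbf a\in\mathbb R^n$ set $a_0:=1$, $a_{n+1}:=-1$ and

$$\ell_i(\pi):=\psi_i+a_i(\pi-\pi_i),\qquad i=0,\dots,n+1.$$

Thus $\ell_0(\pi)=\pi$ and $\ell_{n+1}(\pi)=1-\pi$.

**Lemma 1.** *A vector $\mathbf a$ lies in $A_n$ if and only if, for each $i=0,\dots,n$, there are $m_i\ge0$ and $t_i\in[\pi_i,\pi_{i+1}]$ such that*

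$$\ell_i(\pi)-\ell_{i+1}(\pi)=m_i(\pi-t_i)\quad\text{for all }\pi. \tag{5}$$

**Proof.** An affine function has this form exactly when it is non-positive at $\pi_i$ and non-negative at $\pi_{i+1}$. The values of $\ell_i-\ell_{i+1}$ at these points are $a_{i+1}-s_i$ and $a_i-s_i$, each multiplied by $\pi_{i+1}-\pi_i$. So the condition is $a_{i+1}\le s_i\le a_i$ for $i=0,\dots,n$. These are the inequalities defining $A_n$, together with $s_0\le1$ and $s_n\ge-1$. The last two always hold, since $\psi_1\le\pi_1$ and $\psi_n\le1-\pi_n$. ∎

Here $m_i=a_i-a_{i+1}$, and $t_i$ is the point where $\ell_i$ and $\ell_{i+1}$ cross. If the two lines coincide, any $t_i\in[\pi_i,\pi_{i+1}]$ will do. Summing (5) over $i$ gives

$$\sum_{i=0}^nm_i(\pi-t_i)=2\pi-1. \tag{6}$$

### 3.2 The Generalised Pinsker Inequality

The original bound integrates the gap between $\pi\wedge(1-\pi)$ and $\min_k\ell_k(\pi)$, one linear piece at a time. To list the pieces, let $\mathbf a\in A_n$. By (6), $\frac12$ is a weighted mean of $t_0\le\dots\le t_n$, so we can choose $j\in\{1,\dots,n\}$ with $t_{j-1}\le\frac12\le t_j$. Put

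$$(\bar\pi_0,\dots,\bar\pi_{n+1}):=(t_0,\dots,t_{j-1},\tfrac12,t_j,\dots,t_n),$$

$$\phi_i(\pi)=\alpha_i\pi+\beta_i:=\begin{cases}\pi-\ell_i(\pi),&0\le i\le j,\\ 1-\pi-\ell_{i-1}(\pi),&j<i\le n+2.\end{cases}$$

All of these quantities depend on $\mathbf a$. Note that $\phi_0=\phi_{n+2}=0$.

**Theorem 2 (Reid and Williamson).** *For every convex $f$ with $f(1)=0$ and all distributions $P$ and $Q$ on $\mathcal X$,*

$$\mathbb I_f(P,Q)\ \ge\ \min_{\mathbf a\in A_n}F(\mathbf a),$$

*where $F$ is given by any of the three equal expressions*

$$F(\mathbf a)=\sum_{i=1}^{n+1}\int_{\bar\pi_{i-1}}^{\bar\pi_i}(\alpha_i\pi+\beta_i)\gamma_f(\pi)\,d\pi, \tag{7}$$

$$F(\mathbf a)=\sum_{i=1}^{n+1}\Big[(\alpha_i\pi+\beta_i)\Gamma_f(\pi)-\alpha_i\bar\Gamma_f(\pi)\Big]_{\bar\pi_{i-1}}^{\bar\pi_i}, \tag{8}$$

$$F(\mathbf a)=\sum_{i=0}^nm_i\,g(t_i). \tag{9}$$

*If $\mathcal X$ has $n+1$ disjoint non-empty measurable subsets, the bound is tight: some experiment on $\mathcal X$ with the same risks $\psi_1,\dots,\psi_n$ attains it.*

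Expressions (7) and (8) are the original ones. In (8), values at $0$ or $1$ are understood as limits. Either side of the bound may be $+\infty$.

**Proof.** We take (9) as the definition of $F$ and recover the other two forms at the end.

*The bound.* Let $B_i:=\{q<\pi_i\}$ for $i=0,\dots,n$, and let $B_{n+1}:=\mathcal X$. For $1\le i\le n$ the line $R_{B_i}$ passes through $(\pi_i,\psi_i)$; call its slope $a_i$. Then $\ell_i=R_{B_i}$ for all $i=0,\dots,n+1$. The cells $C_i:=B_{i+1}\setminus B_i$ partition $\mathcal X$, and $\pi_i\le q\le\pi_{i+1}$ on $C_i$. By (3),

$$\ell_i(\pi)-\ell_{i+1}(\pi)=\int_{C_i}(\pi-q)\,dM.$$

This is (5), with $m_i=M(C_i)$ and $t_i$ the mean of $q$ on $C_i$ (take $t_i=\pi_i$ if $m_i=0$). So $\mathbf a\in A_n$ by Lemma 1, and Jensen's inequality on each cell gives

$$\mathbb I_f(P,Q)=\sum_{i=0}^n\int_{C_i}g(q)\,dM\ \ge\ \sum_{i=0}^nm_i\,g(t_i)=F(\mathbf a).$$

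*Tightness.* Conversely, take any $\mathbf a\in A_n$, with $m_i$ and $t_i$ from Lemma 1. Choose points $x_0,\dots,x_n$ in disjoint measurable sets and put

$$P_{\mathbf a}:=\sum_{i=0}^nm_i(1-t_i)\,\delta_{x_i},\qquad Q_{\mathbf a}:=\sum_{i=0}^nm_it_i\,\delta_{x_i}. \tag{10}$$

These are probability distributions, by (6) at $\pi=1$ and $\pi=0$. For this pair, $M$ has mass $m_i$ at $x_i$ and $q(x_i)=t_i$. Hence (2) gives $\mathbb I_f(P_{\mathbf a},Q_{\mathbf a})=F(\mathbf a)$, while (4) and (5) give

$$\underline{\mathbb L}(\pi_k,P_{\mathbf a},Q_{\mathbf a})=\pi_k-\sum_{i<k}m_i(\pi_k-t_i)=\ell_k(\pi_k)=\psi_k.$$

So any minimiser of $F$ yields an experiment attaining the bound. A minimiser exists because

$$m_i\,g(t_i)=I_f\big(\ell_i(1)-\ell_{i+1}(1),\ \ell_{i+1}(0)-\ell_i(0)\big)$$

and both arguments are affine in $\mathbf a$. Thus $F$ is convex and lower semicontinuous on the non-empty compact box $A_n$.

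*The original forms.* Expressions (7) and (8) agree term by term, by (1). This includes the endpoint cases: only $\bar\pi_0$ can be $0$, only $\bar\pi_{n+1}$ can be $1$, and $\phi_1(\bar\pi_0)=\phi_{n+1}(\bar\pi_{n+1})=0$. Collecting the terms of (8) at each $\bar\pi_i$ gives

$$\sum_{i=0}^{n+1}\Big((\alpha_{i+1}-\alpha_i)\,g(\bar\pi_i)-(\phi_{i+1}-\phi_i)(\bar\pi_i)\,g'(\bar\pi_i)\Big).$$

By (5), the difference $\phi_{i+1}-\phi_i$ equals $m_i(\pi-t_i)$ for $i<j$, equals $-2(\pi-\frac12)$ for $i=j$, and equals $m_{i-1}(\pi-t_{i-1})$ for $i>j$. In each case it vanishes at $\bar\pi_i$. The sum is therefore $\sum_im_ig(t_i)-2g(\frac12)$, which is (9). ∎

The inequality and its tightness use only Lemma 1 and Jensen's inequality. The weight $\gamma_f$ appears only in the last step, which translates the result into the original notation. That step uses the same integration by parts as Reid and Williamson use to pass from (7) to (8).

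### 3.3 Bounds in Terms of Variational Divergence

Taking $n=1$ and $\pi_1=\frac12$ gives bounds in terms of the variational divergence $V:=\int|1-2q|\,dM\in[0,2]$.

**Corollary 3.** *The following bounds hold for all $P$ and $Q$. They are tight if $\mathcal X$ has two disjoint non-empty measurable subsets. For every $f$,*

$$\mathbb I_f(P,Q)\ge\min_{|b|\le2-V}\tfrac14\big(I_f(2+V-b,\,2-V-b)+I_f(2-V+b,\,2+V+b)\big). \tag{11}$$

*If $\gamma_f$ is symmetric about $\frac12$, the minimum is attained at $b=0$, and*

$$\mathbb I_f(P,Q)\ge g\big(\tfrac12-\tfrac V4\big)+g\big(\tfrac12+\tfrac V4\big)=2\Big(\bar\Gamma_f\big(\tfrac12-\tfrac V4\big)+\tfrac V4\Gamma_f\big(\tfrac12\big)-\bar\Gamma_f\big(\tfrac12\big)\Big). \tag{12}$$

*If $\Gamma_f$ jumps at $\frac12$, then $\Gamma_f(\frac12)$ in (12) denotes the midpoint of the jump.*

The proof and the explicit cases are in Appendix A. Reid and Williamson state (12) for $\gamma_f$ that is convex as well as symmetric. That symmetry suffices is due to Gilardoni (2006).

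### 3.4 Example: Triangular Discrimination

An extremal experiment may need all $n+1$ points. Take $f(s)=(s-1)^2/(s+1)$, so that $g(t)=(1-2t)^2$, and let $\pi_i=ih$ with $h=1/(n+1)$. Let $P$ and $Q$ have densities $2(1-x)$ and $2x$ on $[0,1]$. Then $q(x)=x$, $\psi_i=\pi_i(1-\pi_i)$ and $\mathbb I_f(P,Q)=\frac23$.

Let $\hat g$ interpolate $g$ linearly between the $\pi_i$. On $[\pi_i,\pi_{i+1}]$ we have

$$\hat g(t)-g(t)=4(t-\pi_i)(\pi_{i+1}-t)\le h^2,$$

with equality only at the midpoint. The function $\hat g$ is a linear combination of $1$, $t$ and the $(\pi_i-t)_+$. By (4), every experiment with the risks $\psi_i$ therefore has the same value of $\int\hat g(q)\,dM$, namely $\frac23+\frac43h^2$. Since $M$ has mass $2$, the divergence of such an experiment is at least $\frac23(1-h^2)$.

Equality holds exactly when $q$ takes only midpoint values, $M$-almost everywhere. The risks and the total mass then determine the masses at the midpoints one after another, and each is $2h$. So all $n+1$ midpoints occur.

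## 4. Conclusions

The slopes over which the generalised Pinsker inequality minimises are coordinates for experiments on $n+1$ points with the prescribed risks. Its objective is the $f$-divergence of those experiments. Any experiment with the same risks becomes one of them when we merge the observations on which the $n$ Bayes classifiers give the same list of predictions. Merging cannot increase the divergence, and this accounts for both the bound and its tightness.

## Appendix A. Proof of Corollary 3

Since $\int(1-2q)\,dM=0$, equation (4) gives $\psi_1=\frac12-\frac V4$. Thus $A_1=[-2\psi_1,2\psi_1]$, and $b:=2a_1$ ranges over $|b|\le2-V$. The experiment (10) is

$$P_{\mathbf a}=\tfrac14(2+V-b,\ 2-V+b),\qquad Q_{\mathbf a}=\tfrac14(2-V-b,\ 2+V+b).$$

Theorem 2 now gives (11) and its tightness.

Suppose $\gamma_f$ is symmetric. Then $g(t)-g(1-t)$ has zero second derivative and vanishes at $\frac12$. It therefore equals $2c(t-\frac12)$, where $c$ is the mean of the one-sided derivatives of $g$ at $\frac12$. Since $\int(q-\frac12)\,dM=0$, it follows from (2) that $\mathbb I_f$ is symmetric in its arguments.

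Replacing $b$ by $-b$ exchanges the two distributions and the two points. So $F$ is even as well as convex, and it is smallest at $b=0$. There $m_0=m_1=1$, $t_0=\frac12-\frac V4$ and $t_1=\frac12+\frac V4$, whence

$$F=g(t_0)+g(t_1)=2\big(g(t_0)+cV/4\big).$$

This is (12). ∎

In each of the following cases $g(t)=g(1-t)$, so the bound is $2g(\frac12-\frac V4)$.

| Divergence | $g(t)$ | Tight lower bound |
|---|---|---|
| Hellinger | $1-2\sqrt{t(1-t)}$ | $2-\sqrt{4-V^2}$ |
| Jeffreys | $(1-2t)\ln\frac{1-t}{t}$ | $V\ln\frac{2+V}{2-V}$ |
| Symmetric $\chi^2$ | $\frac{(1-2t)^2}{t(1-t)}$ | $\frac{8V^2}{4-V^2}$ |
| Jensen–Shannon | $\frac t2\ln(2t)+\frac{1-t}2\ln(2-2t)$ | $\frac{2-V}4\ln(2-V)+\frac{2+V}4\ln(2+V)-\ln2$ |
| Arithmetic–geometric mean | $-\frac14\ln\big(4t(1-t)\big)$ | $\ln\frac{2}{\sqrt{4-V^2}}$ |

For the Kullback–Leibler divergence, $I_f(x,y)=x\ln(x/y)$, and (11) reads

$$\mathrm{KL}(P,Q)\ge\min_{|b|\le2-V}\Big(\tfrac{2+V-b}{4}\ln\tfrac{2+V-b}{2-V-b}+\tfrac{2-V+b}{4}\ln\tfrac{2-V+b}{2+V+b}\Big).$$

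For the $\chi^2$-divergence, $I_f(x,y)=(x-y)^2/y$. The objective in (11) is then $V^2/(4z(1-z))$, where $z=(2-V-b)/4$ ranges over $[0,1-\frac V2]$. The best choice is $z=\frac12\wedge(1-\frac V2)$. This gives $\chi^2(P,Q)\ge V^2$ for $V<1$ and $\chi^2(P,Q)\ge V/(2-V)$ for $V\ge1$.

## Appendix B. Comparison with the Original Statement

Our $\psi_i$ and $A_n$ are those of Reid and Williamson (2009a, Section 7.2), and our $t_i$ is their $\tilde\pi_i$. Their proof defines the function integrated against $\gamma_f$ as $\pi\wedge(1-\pi)-\min_{0\le k\le n+1}\ell_k(\pi)$.

By (5) and the ordering of the $t_i$, this minimum is $\ell_0$ on $[0,t_0]$, $\ell_i$ on $[t_{i-1},t_i]$, and $\ell_{n+1}$ on $[t_n,1]$. Their function therefore equals $\phi_i$ on $[\bar\pi_{i-1},\bar\pi_i]$ and vanishes outside $[t_0,t_n]$. So (7) is exactly the quantity they minimise.

The printed statement differs from this in some details, which we have corrected.

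1. It leaves $a_0$ and $a_{n+1}$ unspecified, and its formula for $\tilde\pi_i$ is $0/0$ when $a_i=a_{i+1}$.
2. Its index $j$ is one smaller than is needed to put the $\bar\pi_i$ in increasing order.
3. It places piece $i$ on $[\bar\pi_i,\bar\pi_{i+1}]$, whereas the proof defines that piece on $[\bar\pi_{i-1},\bar\pi_i]$.
4. Its $\beta_{\mathbf a,i}$ is the intercept of the line being subtracted. The intercept of the difference is $-(\psi_i-a_i\pi_i)$ for $i\le j$ and $1-(\psi_{i-1}-a_{i-1}\pi_{i-1})$ for $i>j$. Their own calculation for $n=1$ uses these values.

Their list of special cases also prints the Jeffreys bound with an extra factor of $2$. Their proof obtains the value in our table.
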